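\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\Delta t}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{Sharp Gradient Bounds for a Hybridizable Neural Time Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned time integrators are trained by differentiating through rollouts, and the size of the resulting gradients limits the usable horizon. Kinch et al.\ placed a transformer inside a mixed finite element shooting scheme and stated that bounded input derivatives give a gradient bound independent of the number $N$ of rollouts. We determine the worst case under their hypotheses: it is $\Theta(z_*^N)$ for an exactly characterized $z_*>1$, with a prefactor one power of the mesh size smaller than theirs. Uniformity in $N$ therefore fails, and we give two sharp ways to obtain it. If a damped oscillator is added to the transformer, gradients of the same scheme are bounded for all $N$ when an explicit number $q$ is below one. In dimension at least two this condition is necessary and the order $1/(1-q)$ of the bound is optimal. For general, possibly chaotic, dynamics, Robin mortars that use only observed positions give a bound for all $N$ whenever a growth rate $\Lambda$ is below the lowest Dirichlet frequency $\beta$ of a rollout domain. If $\Lambda>\beta$ and domains have at least two cells, no consistent use of those observations prevents exponential growth.
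\end{abstract}

\section{Introduction}

An autoregressive surrogate is fitted by unrolling it in time and differentiating the result, so the length of the training window is limited by the growth of this derivative. Kinch et al.~\cite{kinch} proposed to control it through the discretization. They split $[0,T]$ into $N$ rollout domains of length $\Dt$, each with $M$ cells of size $h$, let a transformer prescribe the acceleration in a mixed finite element method, and pass the state $\bm y_i$ between domains through mortar variables. Their main theorem \cite[Theorem~4]{kinch} assumes inf--sup stability and bounded input derivatives, and states that
\begin{equation}\label{eq:source}
\Big\|\frac{\partial \bm y_N}{\partial\theta}\Big\|\le C h^{-3/2}R_{\max}\big(e^{cT/M}-1\big),
\end{equation}
where $R_{\max}$ bounds the parameter derivative of the residual. This is presented as a bound independent of $N$ at fixed $h$. Since $T=NMh$, the right-hand side in fact grows with $N$. Both the true growth rate and the conditions for a uniform bound are left undetermined.

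Earlier work on exploding gradients~\cite{pascanu} has acted on either the architecture or the training procedure. For oscillatory recurrent networks, Rusch and Mishra give gradient bounds on a unit time interval~\cite{cornn} and bounds that grow with the horizon~\cite{unicornn}. Mikhaeil et al.~\cite{mikhaeil} showed that chaotic recurrent dynamics force gradients to explode. Multiple shooting~\cite{bock} and shadowing~\cite{lss,pehle} avoid this by differentiating a different problem. Generalized teacher forcing~\cite{hess} blends the full state with data at every step. It keeps products of Jacobians bounded when the blending weight is $1-1/\sigma_{\max}$, where $\sigma_{\max}$ is the largest norm of a one-step Jacobian.

Sharp results of this kind have mostly come from control theory, through small gain arguments~\cite{zames}, storage functions~\cite{willems} and stability radii~\cite{hp}. For positive systems the worst perturbation can be taken static and nonnegative~\cite{colombino}. For a damped particle whose potential has curvature in $[L_-,L_+]$, Monmarch\'e~\cite{monmarche} showed that friction above $\sqrt{L_+}-\sqrt{L_-}$ is the exact condition for contraction in a Euclidean norm, and Leimkuhler et al.~\cite{lpw} gave sufficient conditions for several discretizations. Shima and Bullo~\cite{shima} recently obtained exact contraction certificates for dissipative Hamiltonian systems in continuous time. These contraction results concern a force that acts pointwise in time and obeys one sector bound. The transformer of~\cite{kinch} depends on both position and velocity, and its hypotheses allow it to couple all cells of a domain, including later cells to earlier ones.

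We treat this full class by rewriting the scheme as an equation for a single quadratic spline. In that form the linearized problem has positive solution operators, exact quadratic energies and explicit eigenfunctions. The control-theoretic ideas just listed, on which we draw, can then be carried out on every mesh without losing sharpness.

We prove three results. Theorem~\ref{thm:growth} replaces \eqref{eq:source} by matching upper and lower bounds under the same hypotheses. Theorem~\ref{thm:damped} gives the exact amount of damping that makes the gradients of the same scheme bounded for all $N$. Theorem~\ref{thm:robin} gives a bound for all $N$ with no dissipativity assumption, by changing the mortar condition during training. Its threshold cannot be improved by any consistent method that uses the same observations.

\section{Results}

Let $a$, $b$ and $\rho$ bound the derivatives of the transformer with respect to position, velocity and parameters, in the root mean square norm over a rollout domain. The natural rate associated with them is
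\begin{equation}\label{eq:Lambda}
\Lambda=\tfrac12\big(b+\sqrt{b^2+4a}\big),\qquad\text{so that}\qquad \frac a{\Lambda^2}+\frac b\Lambda=1 .
\end{equation}
We describe three settings here. Formal statements are in Section~\ref{sec:methods} and proofs are in Appendix~\ref{app:proofs}.

\subsection{Unconstrained transformers}

The worst-case gradient after $N$ rollouts is comparable to $\rho\Dt\,(z_*^N-1)/(z_*-1)$, where $z_*$ solves a scalar equation posed on one domain. In particular, if $\Lambda\Dt<1$, the final velocity $J(T)$ satisfies
\begin{equation}\label{eq:simple}
\Big\|\frac{\partial J(T)}{\partial\theta}\Big\|\le\frac{\rho}{\Lambda(1-\Lambda\Dt)^2}\Big(e^{\Lambda T/(1-\Lambda\Dt)}-1\Big)
\end{equation}
for every $M$, and the final position obeys the same bound times $1/(\Lambda(1-\Lambda\Dt))$. As $\Dt\to0$ our upper and lower bounds for the velocity differ by a factor tending to $2$. In our normalization $R_{\max}=h\sqrt M\rho$, so the prefactor in \eqref{eq:source} is $C\rho\sqrt{\Dt}/h$. The factor $1/h$ is absent from \eqref{eq:simple}. For fixed $T$, the bound is thus uniform under refinement in both $N$ and $M$.

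The exponent in \eqref{eq:source} has to be corrected. For the constant acceleration $\cN=\theta$, the final position has derivative $T^2/2$, whereas the right-hand side of \eqref{eq:source} tends to $CcT/\sqrt{\Dt}$ as $M\to\infty$ with $T$ and $\Dt$ fixed. So $C$ and $c$ cannot both be independent of $M$ and $N$. The proof in~\cite{kinch} absorbs the powers $C_{\mathbf J}^k$, $k<N$, of a constant into $C$, and these powers carry the growth. By Theorem~\ref{thm:growth}, the least $c$ for which \eqref{eq:source} holds for all $N$ on a given mesh is $h^{-1}\log z_*$.

The same analysis gives the exact weight needed by generalized teacher forcing at the mortars, namely $\alpha>1-1/z_*$ (Corollary~\ref{cor:gtf}). This threshold is at most $\Lambda\Dt$. The rule $1-1/\sigma_{\max}$ of~\cite{hess} can exceed it by an arbitrarily large factor, because $\sigma_{\max}>1+\Dt/2$ even for $\cN=0$.

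\subsection{Damped dynamics}

Suppose that a linear oscillator with stiffness $\kappa$ and friction $\gamma$ is added to the transformer, and that $h^2\max(\kappa,\gamma^2)<12$. In dimension at least two, gradients are bounded uniformly over the class and over $N$ if and only if
\[
(a+b\sqrt\nu)^2<(\kappa-\nu)^2+\gamma^2\nu\Big(1-\frac{h^2\nu}{12}\Big)\qquad\text{for all }0\le\nu\le\frac{12}{h^2}.
\]
At fixed $h$ the condition does not involve $M$, so attention across an entire domain costs nothing in the threshold. For $b=0$ and $L_\pm=\kappa\pm a$ it reduces to $L_->0$, $h^2L_+<12$ and
\begin{equation}\label{eq:friction}
\gamma>\sqrt{L_+\big(1-h^2L_-/12\big)}-\sqrt{L_-\big(1-h^2L_+/12\big)} .
\end{equation}
Letting $h\to0$ recovers the threshold of~\cite{monmarche}.

\subsection{Chaotic dynamics}

The damping condition makes the dynamics contracting, so it excludes chaos. For a general transformer we instead let the velocity jump at each mortar by $\tau$ times the mismatch with an observed position. If
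\begin{equation}\label{eq:tau}
\Lambda\Dt<\pi\qquad\text{and}\qquad \tau>2\Lambda\tan(\Lambda\Dt/2),
\end{equation}
then on every mesh the coupled problem has a unique solution, and its gradient is bounded independently of $N$. No velocity data are needed. The mismatch vanishes exactly when the observations lie on a trajectory of the original scheme.

On a given mesh the exact threshold is $\Lambda<\beta$, where $\beta\Dt$ equals $\sqrt{12}$ for $M=2$ and tends to $\pi$ as $M\to\infty$. Beyond it, we construct an exponential instability that is invisible at every mortar.

\section{Discussion}

The rate $\Lambda$ governs both the failure of uniformity and its repair. A free rollout can amplify gradients by a factor close to $e^{\Lambda\Dt}$ per domain, and positions observed at the mortars can suppress this until $\Lambda\Dt$ reaches about $\pi$. The finite element structure does not remove the instability, but it allows the thresholds to be computed exactly.

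The Robin coupling has classical ingredients. Its penalty resembles the stabilized fluxes of hybridized Galerkin methods~\cite{hdg}. Solvability follows from a contraction argument of the kind used for two-point problems~\cite{bsw}, and the pointwise estimate uses exponential weights in the manner of Agmon~\cite{agmon}. It is well known that a harmonic oscillator sampled every half period is unobservable (see, e.g.,~\cite{karafyllis}). Theorem~\ref{thm:robin} shows that the corresponding limit is attained over the whole nonlinear class, and that past it gradients can grow exponentially for every consistent method.

The results have limits. They concern the worst case over a class, and a particular trained model may behave better. Necessity in Theorem~\ref{thm:damped} is not claimed for scalar states. Theorem~\ref{thm:robin} bounds the gradient of a modified training problem, which is solved globally in time, and does not cover the critical value $\Lambda=\beta$. We have not tested this training procedure numerically.

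\section{Methods}\label{sec:methods}

We recall the scheme of~\cite{kinch} for $\ddot u=\cN(u,\dot u;\theta)$ with $u(t)\in\R^d$. No theorem of that paper is used below. Let $t_i=i\Dt$, $\Omega_i=[t_i,t_{i+1}]$, $T=t_N$ and $h=\Dt/M$. We identify each domain with $[0,\Dt]$ by translation. On its $M$ cells, let $\cQ$ be the piecewise constants, $\cV$ the continuous piecewise linears, and $\cS$ the $C^1$ piecewise quadratics, which we call splines. Let $\Pi$ be the $L^2$ projection onto $\cQ$. We write
\[
(f,v)=\int_0^{\Dt}f\cdot v\,\mathrm dt,\qquad \langle f,v\rangle=\frac{(f,v)}{\Dt},\qquad \|f\|=\langle f,f\rangle^{1/2},
\]
with a subscript $i$ when the domain $\Omega_i$ needs to be named.

Given the state $\bm y_i=(J_i(t_i),\lambda_i)$, one rollout finds $u_i\in\cQ$, $J_i\in\cV$ and the mortar $\lambda_{i+1}\in\R^d$ such that
\begin{equation}\label{eq:scheme}
\begin{aligned}
(J_i,v)+(u_i,v')&=\lambda_{i+1}\cdot v(t_{i+1})-\lambda_i\cdot v(t_i)\qquad\text{for all }v\in\cV,\\
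J_i'&=\cN(u_i,J_i;\theta).
\end{aligned}
\end{equation}
Domains are joined by the shooting condition
\begin{equation}\label{eq:shoot}
J_i(t_i)=J_{i-1}(t_i),
\end{equation}
and $\bm y_0$ does not depend on $\theta$.

Fix $a,b\ge0$ with $a+b>0$, and $\rho>0$. A $C^1$ map $\cN:\cQ\times\cV\times\R^p\to\cQ$ is \emph{admissible} if, at the parameter value where the gradient is taken,
\[
\|\partial_u\cN\|\le a,\qquad \|\partial_J\cN\|\le b,\qquad \|\partial_\theta\cN\|\le\rho .
\]
The first two bounds hold for all $(u,J)$, and the third is needed only along the computed trajectory. These are the hypotheses of \cite[Theorem~4]{kinch}. Measuring coefficient vectors in the Euclidean norm, as is done there, leaves $a$ unchanged and changes $b$ by a factor of at most $\sqrt6$.

The next lemma eliminates the mortars.

\begin{lemma}[Spline form of the scheme]\label{lem:spline}
The first equation of \eqref{eq:scheme} holds if and only if there is $x\in\cS$ with $u_i=\Pi x$, $J_i=x'$, $\lambda_i=x(t_i)$ and $\lambda_{i+1}=x(t_{i+1})$. A rollout is therefore a $C^1$ quadratic spline on $[0,T]$ that satisfies $x''=\cN(\Pi x,x';\theta)$ on each domain.
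\end{lemma}

For $1<z\le\infty$ and scalar functions, define
\[
V_zw(t)=\int_0^tw+\frac1{z-1}\int_0^{\Dt}w,\qquad
g(z)=\max_{w\in\cQ,\ \|w\|=1}\Big(a\|\Pi V_z^2w\|+b\|V_zw\|\Big),
\]
and put $g_\infty=g(\infty)$. This function determines the worst case.

\begin{theorem}[Exact growth of transformer gradients]\label{thm:growth}
The scheme \eqref{eq:scheme}--\eqref{eq:shoot} is uniquely solvable for all admissible $\cN$ and all $\bm y_0$ if and only if $g_\infty<1$. In that case $g(z)=1$ has a unique root $z_*\in(1,\infty)$. With
\[
\Gamma_N=\rho\Dt\,\frac{z_*^N-1}{z_*-1},
\]
the following hold for all $d,M,N\ge1$.
\begin{enumerate}
\item Every admissible $\cN$ satisfies
\[
\Big\|\frac{\partial J(T)}{\partial\theta}\Big\|\le\frac{z_*}{1-g_\infty}\,\Gamma_N,\qquad
\Big\|\frac{\partial\lambda_N}{\partial\theta}\Big\|\le\frac{z_*^2}{\Lambda(1-g_\infty)}\,\Gamma_N .
\]
\item One affine admissible $\cN$, independent of $N$, satisfies $\|\partial J(T)/\partial\theta\|\ge\Gamma_N/(2z_*^3)$.
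\end{enumerate}
Moreover $z_*\ge1+\Lambda\Dt$. If $\Lambda\Dt<1$, then $g_\infty\le\Lambda\Dt$ and $z_*\le(1-\Lambda\Dt)^{-1}$.
\end{theorem}

\begin{corollary}[Exact teacher forcing weight]\label{cor:gtf}
Let $g_\infty<1$ and $0\le\alpha\le1$. Suppose that, for $i\ge1$, the rollout on $\Omega_i$ starts from $(1-\alpha)\bm y_i+\alpha\bm y_i^{\rm obs}$, where $\bm y_i^{\rm obs}$ is given. Then $\partial\bm y_N/\partial\theta$ is bounded uniformly over $N$ and admissible $\cN$ if and only if $\alpha>1-1/z_*$.
\end{corollary}

\begin{remark}
If $\cN$ acts cell by cell with shared weights, as in the implementation of~\cite{kinch}, Lemma~\ref{lem:spline} shows that the rollout does not depend on how cells are grouped. Theorem~\ref{thm:growth} then applies with one cell per domain, and \eqref{eq:simple} holds with $h$ in place of $\Dt$ and the cellwise values of $a,b,\rho$.
\end{remark}

We turn to bounds that hold for all $N$. Let $\kappa,\gamma>0$ and $\epsilon=h^2/12$, and set
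\begin{equation}\label{eq:q}
P(\nu)=(\kappa-\nu)^2+\gamma^2\nu(1-\epsilon\nu),\qquad
q=\max_{0\le\nu\le1/\epsilon}\frac{a+b\sqrt\nu}{\sqrt{P(\nu)}} .
\end{equation}

\begin{theorem}[Uniform gradients for damped dynamics]\label{thm:damped}
Let $h\le h_0$, where $h_0^2\max(\kappa,\gamma^2)<12$. Consider \eqref{eq:scheme}--\eqref{eq:shoot} with $\cN=-\kappa u-\gamma\Pi J+\cG$ and $\cG$ admissible. There are $c,C>0$, depending only on $\kappa,\gamma,h_0$, such that the following hold.
\begin{enumerate}
\item If $q<1$, the scheme is uniquely solvable, and for all $d,M,N\ge1$
\[
\Big\|\frac{\partial\bm y_N}{\partial\theta}\Big\|\le C\sqrt{1+\Dt}\;\frac{\rho}{1-q}.
\]
\item If $q<1$ and $d\ge2$, the supremum of the left-hand side over $N$, $\cG$ and $\bm y_0$ is at least $c\rho/(1-q)$.
\item If $q\ge1$ and $d\ge2$, there is an admissible $\cG$, linear in $(u,J)$, for which the scheme is uniquely solvable and has a bounded rollout with $\sup_N\|\partial\bm y_N/\partial\theta\|=\infty$.
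\end{enumerate}
\end{theorem}

Finally, we drop the damping and suppose that positions $o_0,\dots,o_N\in\R^d$ are observed at the times $t_i$. A \emph{coupling} is any rule that computes a trajectory from $\cN$, $\theta$, $\bm y_0$ and these observations. It is \emph{consistent} if it returns the rollout \eqref{eq:scheme}--\eqref{eq:shoot} whenever that rollout is unique and has $\lambda_i=o_i$ for all $i$. For $\tau>0$, the \emph{Robin coupling} keeps \eqref{eq:scheme} and replaces the initial condition and \eqref{eq:shoot} by
\begin{equation}\label{eq:robin}
\lambda_0=o_0,\qquad\lambda_N=o_N,\qquad J_i(t_i)-J_{i-1}(t_i)=\tau(\lambda_i-o_i)\quad(0<i<N).
\end{equation}
Let $\phi_\tau\in(0,\pi/M)$ solve $\tau=\frac4h\tan\frac\phi2\tan\frac{M\phi}2$, and define
\begin{equation}\label{eq:beta}
\nu(\phi)=\frac{6(1-\cos\phi)}{h^2(2+\cos\phi)},\qquad \beta_\tau=\sqrt{\nu(\phi_\tau)},\qquad\beta=\sqrt{\nu(\pi/M)} .
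\end{equation}
As $\tau$ increases from $0$ to $\infty$, $\beta_\tau$ increases from $0$ to $\beta$.

\begin{theorem}[Uniform gradients for general dynamics]\label{thm:robin}
\leavevmode
\begin{enumerate}
\item Let $\Lambda<\beta$ and choose $\tau$ with $\beta_\tau>\Lambda$, so that $q_\tau=a/\beta_\tau^2+b/\beta_\tau<1$. For every admissible $\cN$ and all observations, \eqref{eq:scheme} and \eqref{eq:robin} have a unique solution, and this coupling is consistent. With an absolute constant $C$, for all $d,M,N\ge1$,
\[
\beta_\tau\max_i\Big\|\frac{\partial\lambda_i}{\partial\theta}\Big\|+\max_i\max_{t\in\Omega_i}\Big\|\frac{\partial J_i(t)}{\partial\theta}\Big\|
\le\frac{C\rho}{\Dt^{1/2}\beta_\tau^{3/2}(1-q_\tau)^{3/2}} .
\]
\item If $b=0$ and $\beta_\tau\le\Lambda$, there is an affine admissible $\cN$ for which the Robin solution is unique and $\|\partial J(T)/\partial\theta\|$ grows linearly in $N$.
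\item If $\Lambda>\beta$ and $M\ge2$, there are an affine admissible $\cN$ and $c,\varepsilon>0$ such that every consistent coupling, given $\bm y_0=0$ and $o_i=0$, has
\[
\Big\|\frac{\partial J(T)}{\partial\theta}\Big\|\ge c\big((1+\varepsilon)^N-1\big)\qquad\text{for all }N .
\]
\end{enumerate}
\end{theorem}

\appendix

\section{Mixed FEM fundamentals}\label{app:fem}

\begin{proof}[Proof of Lemma~\ref{lem:spline}]
Put $x(t)=\lambda_i+\int_{t_i}^tJ_i$. After integrating $(x',v)$ by parts and using $v'\in\cQ$, the first equation of \eqref{eq:scheme} becomes
\[
(u_i-\Pi x,v')=\big(\lambda_{i+1}-x(t_{i+1})\big)\cdot v(t_{i+1}).
\]
Constant $v$ gives $\lambda_{i+1}=x(t_{i+1})$. Since $v'$ ranges over all of $\cQ$, we then get $u_i=\Pi x$. The converse follows from the same identity.
\end{proof}

For a spline $\xi$ on one cell, let $X$ be the average of its two endpoint values $\xi_\pm$, let $Y=\Pi\xi'$, and let $w=\xi''$. Expanding about the midpoint gives, with $\epsilon=h^2/12$,
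\begin{equation}\label{eq:cell}
\xi_\pm=X\pm\tfrac h2Y,\qquad\xi'_\pm=Y\pm\tfrac h2w,\qquad\Pi\xi=X-\epsilon w,\qquad\Pi|\xi'|^2=|Y|^2+\epsilon|w|^2 .
\end{equation}

\begin{lemma}[Discrete waves]\label{lem:wave}
For $0\le\phi\le\pi$ there is a complex spline $\psi_\phi$ on $\R$ with
\[
\psi_\phi(kh)=\cos(\phi/2)\,e^{\im k\phi},\qquad\psi_\phi'(kh)=\tfrac{2\im}h\sin(\phi/2)\,e^{\im k\phi}.
\]
On the $k$th cell, $\Pi\psi_\phi=\frac13(2+\cos\phi)e^{\im(k+1/2)\phi}$. With $\nu=\nu(\phi)$, which increases from $0$ to $1/\epsilon$,
\[
\psi_\phi''=-\nu\,\Pi\psi_\phi,\qquad\Pi\psi_\phi'=\im\sqrt{\nu(1-\epsilon\nu)}\,\Pi\psi_\phi,\qquad\|\psi_\phi'\|^2=\nu\|\Pi\psi_\phi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $c=\cos(\phi/2)$ and $s=\frac2h\sin(\phi/2)$. On the $k$th cell take $(X,Y,w)=(c^2,\im cs,-s^2)e^{\im(k+1/2)\phi}$. By \eqref{eq:cell} this has the stated nodal values, so the pieces join in a $C^1$ function. The other identities follow from \eqref{eq:cell}, $c^2+\epsilon s^2=\frac13(2+\cos\phi)$ and $\nu=s^2/(c^2+\epsilon s^2)$.
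\end{proof}

\begin{lemma}[Sharp Poincar\'e inequality]\label{lem:poincare}
For all $\xi\in\cS$,
\[
\beta_\tau^2\|\Pi\xi\|^2\le e(\xi):=\|\xi'\|^2+\frac\tau{2\Dt}\big(|\xi(0)|^2+|\xi(\Dt)|^2\big).
\]
For scalar $\xi$, equality holds exactly for the multiples of $\psi^\tau=\operatorname{Re}\big(e^{-\im M\phi_\tau/2}\psi_{\phi_\tau}\big)$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $\xi$. Let $\mathsf G$ invert $-\mathrm d^2/\mathrm dt^2$ under the conditions $\xi'(0)=\frac\tau2\xi(0)$ and $\xi'(\Dt)=-\frac\tau2\xi(\Dt)$. Its kernel is a positive multiple of $(1+\frac\tau2\min(t,s))(1+\frac\tau2(\Dt-\max(t,s)))$. Hence $\Pi\mathsf G$ acts on $\cQ$ as a symmetric matrix with positive entries.

By Lemma~\ref{lem:wave} and the definition of $\phi_\tau$, the spline $\psi^\tau$ satisfies these boundary conditions, $-(\psi^\tau)''=\beta_\tau^2\Pi\psi^\tau$, and $\Pi\psi^\tau>0$. By Perron's theorem, $\beta_\tau^{-2}$ is a simple eigenvalue of $\Pi\mathsf G$ and equals its norm.

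The bilinear form of $e$ satisfies $e(\mathsf Gu,\xi)=\langle u,\xi\rangle$. For $u=\Pi\xi$, Cauchy--Schwarz gives
\[
\|u\|^4\le e(\mathsf Gu)\,e(\xi)=\langle u,\mathsf Gu\rangle\,e(\xi)\le\beta_\tau^{-2}\|u\|^2e(\xi).
\]
For $\xi\ne0$, equality in the lemma means that $u$ is a Perron vector and $\xi$ is parallel to $\mathsf Gu$.
\end{proof}

\begin{remark}
On $H^1(0,\Dt)$ the least value of $e(\xi)/\|\xi\|^2$ is $k^2$, where $0<k<\pi/\Dt$ and $\tau=2k\tan(k\Dt/2)$. Taking $\xi=\psi^\tau$ gives $\beta_\tau\ge k$. Thus \eqref{eq:tau} implies $\beta_\tau>\Lambda$ for every $M$, and $\beta\Dt\ge\pi$. Also $\beta\Dt\le\sqrt3\,\pi$, because $1-\cos\phi\le\phi^2/2$.
\end{remark}

\section{Discrete model form}\label{app:model}

For each upper bound we write the discrete equations as a fixed point problem for a $C^1$ map that is a contraction at the given parameter value. The solution is then unique, and the implicit function theorem gives a $C^1$ branch through it. Let $\xi$ be the derivative of the spline $x$ along a unit vector in parameter space. On $\Omega_i$ it satisfies
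\begin{equation}\label{eq:tangent}
\xi''=\mathbf A_i\Pi\xi+\mathbf B_i\xi'+r_i,\qquad\|\mathbf A_i\|\le a,\quad\|\mathbf B_i\|\le b,\quad\|r_i\|\le\rho .
\end{equation}
Hence $\|\xi''\|_i\le\sn_i(\xi)+\rho$, where
\[
\sn(\xi)=a\|\Pi\xi\|+b\|\xi'\| .
\]
In Theorem~\ref{thm:damped}, the same statements hold with $\xi''+\kappa\Pi\xi+\gamma\Pi\xi'$ in place of $\xi''$.

Our lower bounds use nonlinearities of rank one. For $\psi\in\cS$ put
\[
\ell_\psi(u,J)=a\frac{\langle u,\Pi\psi\rangle}{\|\Pi\psi\|}+b\frac{\langle J,\psi'\rangle}{\|\psi'\|},
\]
omitting any term with zero denominator, and write $\ell_\psi(\xi)$ for $\ell_\psi(\Pi\xi,\xi')$. Then $\ell_\psi(\psi)=\sn(\psi)$ and $|\ell_\psi(\xi)|\le\sn(\xi)$. If $w\in\cQ$ and $\|w\|\le1$, the map $w\,\ell_\psi$ has partial derivatives bounded by $a$ and $b$. Examples built in dimension one or two extend to higher dimensions by acting on the first coordinates only.

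\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Exact gradient growth}

We first record the properties of $g$. Let $s_z=\Dt/(z-1)$, and let $\bar w$ denote the mean of $w$. For $w\ge0$,
\begin{equation}\label{eq:sandwich}
s_z\bar w\le V_zw\le zs_z\bar w .
\end{equation}
The kernel of $V_z$ is nonnegative and strictly decreasing in $z$. So the maximum defining $g(z)$ is attained at some $w\ge0$, and $g$ is continuous and strictly decreasing on $(1,\infty]$. Applying \eqref{eq:sandwich} twice, with $w=1$ for the lower bound and $\bar w\le\|w\|$ for the upper bound, gives
\begin{equation}\label{eq:gbounds}
as_z^2+bs_z\le g(z)\le a(zs_z)^2+b\,zs_z .
\end{equation}
Thus $g(z)\to\infty$ as $z\downarrow1$, and $z_*$ exists and is unique if $g_\infty<1$. By \eqref{eq:Lambda} and \eqref{eq:gbounds}, $s_{z_*}\le1/\Lambda\le z_*s_{z_*}$, which gives the stated bounds on $z_*$. Letting $z\to\infty$ gives $g_\infty\le a\Dt^2+b\Dt$, and this is at most $\Lambda\Dt$ when $\Lambda\Dt<1$.

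The next lemma shows that derivatives which change from one domain to the next cannot produce growth faster than $z_*$, even over finitely many domains.

\begin{lemma}[Periodization]\label{lem:period}
Let $g_\infty<1$. Let $\eta$ be a scalar $C^1$ quadratic spline on $[0,t_n]$ with $\eta''\ge0$, $\eta(0)=0$ and $\eta'(0)=v>0$. If $\|\eta''\|_i\le\sn_i(\eta)$ for $0\le i<n$, then $\eta'(t_n)\le z_*^nv$.
\end{lemma}

\begin{proof}
Write $\eta'(t_n)=z^nv$. We may assume $z>1$. Extend $\eta''$ to a function $w$ on $\R$ by $w(t+t_n)=z^nw(t)$, and let $\tilde\eta$ be its second primitive from $-\infty$. Then
\[
\tilde\eta'(0)=\frac1{z^n-1}\int_0^{t_n}\eta''=v,\qquad\tilde\eta(0)\ge0 .
\]
On $[0,t_n]$ we therefore have $\tilde\eta'=\eta'$ and $\tilde\eta\ge\eta\ge0$, so $\|w\|_i\le\sn_i(\tilde\eta)$.

For a function $f$ with $f(t+t_n)=z^nf(t)$, define on $[0,\Dt]$
\[
f^\sharp(t)=\Big(\sum_{i=0}^{n-1}z^{-2i}f(t_i+t)^2\Big)^{1/2}.
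\]
Its primitive $F$ from $-\infty$ has the same scaling property, and
\[
z^{-i}F(t_i+t)=\int_0^tz^{-i}f(t_i+s)\,\mathrm ds+\sum_{l\ge1}z^{-l}\int_0^{\Dt}z^{-(i-l)}f(t_{i-l}+s)\,\mathrm ds .
\]
The sequence $i\mapsto z^{-i}f(t_i+s)$ has period $n$. Minkowski's inequality therefore gives $F^\sharp\le V_zf^\sharp$, and also $(\Pi f)^\sharp\le\Pi f^\sharp$. Hence $(\tilde\eta')^\sharp\le V_zw^\sharp$ and $(\Pi\tilde\eta)^\sharp\le\Pi V_z^2w^\sharp$.

Multiply $\|w\|_i\le\sn_i(\tilde\eta)$ by $z^{-i}$ and take the Euclidean norm over $0\le i<n$. Since $w^\sharp\in\cQ$,
\[
\|w^\sharp\|\le a\|(\Pi\tilde\eta)^\sharp\|+b\|(\tilde\eta')^\sharp\|\le g(z)\|w^\sharp\| .
\]
As $w^\sharp\ne0$, we conclude that $g(z)\ge1$, that is, $z\le z_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
\emph{Solvability.} On one domain write $x=x(0)+tx'(0)+V_\infty^2w$, so that the scheme reads $w=\cN(\Pi x,x';\theta)$. Pointwise, $|V_\infty w|\le V_\infty|w|$ and $|\Pi V_\infty^2w|\le\Pi V_\infty^2|w|$. The right-hand side is therefore $g_\infty$-Lipschitz in $w$ in every dimension, and it is a contraction if $g_\infty<1$. If $g_\infty\ge1$, let $w$ attain $g_\infty$, let $\psi=V_\infty^2w$, and take $\cN=w\,\ell_\psi/g_\infty$. Every multiple of $\psi$ then solves the scheme with zero initial state.

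\emph{Upper bound.} Write $z=z_*$ and $v=\rho\Dt/(1-g_\infty)$. By linearity of \eqref{eq:tangent}, $\xi=\sum_{j<N}\xi_j$, where $\xi_j$ is the response to $r_j$ alone. It vanishes up to $t_j$, so $\|\xi_j''\|_j\le g_\infty\|\xi_j''\|_j+\rho$. Consequently $|\xi_j'(t_{j+1})|\le v$ and $|\xi_j(t_{j+1})|\le v\Dt$.

Define a $C^1$ spline by $\eta(t)=v(t-t_j)$ on $\Omega_j$ and $\eta''=|\xi_j''|$ afterwards. From $t_{j+1}$ on, $|\xi_j|\le\eta$ and $|\xi_j'|\le\eta'$. Hence $\|\eta''\|_i\le\sn_i(\xi_j)\le\sn_i(\eta)$ for $i>j$, while $\|\eta''\|_j=0$. Lemma~\ref{lem:period} gives $\eta'(t_{j+n})\le vz^n$. Since $\eta'$ is nondecreasing and $s_z\le1/\Lambda$,
\begin{equation}\label{eq:impulse}
|\xi_j'(T)|\le vz^{N-j},\qquad|\xi_j(T)|\le v\Dt\sum_{n=1}^{N-j}z^n\le\frac{z}{\Lambda}\,vz^{N-j}.
\end{equation}
Summing over $j$ proves the first assertion.

\emph{Lower bound.} Let $w\ge0$ attain $g(z)=1$, let $\psi=V_z^2w$, and take
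\[
\cN=w\,\big(\ell_\psi(u,J)+\rho\theta\big).
\]
Let $\chi$ be the $C^1$ spline with zero initial state, $\chi''=w$ on $\Omega_0$, and $\chi''=0$ afterwards. Put $k_n=\ell_\psi(\chi(t_n+\cdot))\ge0$. Then $\xi''=c_iw$ on $\Omega_i$, where
\[
c_i=\rho+\sum_{j=0}^ik_{i-j}c_j .
\]
We have $k_0\le g_\infty<1$. Since $\chi$ is affine and increasing after $t_1$, $k_n=k_1+(n-1)\delta$ for $n\ge1$, with $\delta\ge0$. Moreover $\psi=\sum_{n\ge0}z^{-n}\chi(t_n+\cdot)$. Indeed, both sides have second derivative $w$ and final state equal to $z$ times their initial state, and these properties determine a spline.

The series $K(s)=\sum k_ns^n$ thus satisfies $K(1/z)=\ell_\psi(\psi)=1$. So for some real $z'$,
\[
(1-s)^2(1-K(s))=(1-k_0)(1-s)^2-k_1s(1-s)-\delta s^2=(1-k_0)(1-zs)(1-z's).
\]
The coefficient of $s$ gives $z'\ge2-z$, and the value at $s=1$ gives $z'\le1$. The generating function of the $c_i$ is $\rho/((1-s)(1-K(s)))$, and therefore
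\begin{equation}\label{eq:renewal}
\sum_{i<N}c_i=\frac\rho{1-k_0}\,\frac{z^N-z'^N}{z-z'} .
\end{equation}
Here $z-z'\le2(z-1)$. Since $|z'|\le\max(1,z-2)$, we also have $z^N-z'^N\ge\min(z^N-1,2z^{N-1})\ge(z^N-1)/z$.

Finally, \eqref{eq:sandwich} and \eqref{eq:gbounds} give $1=g(z)\le z^2(as_z^2+bs_z)\bar w\le z^2\bar w$. Hence
\[
\xi'(T)=\Dt\,\bar w\sum_{i<N}c_i\ge\frac{\Gamma_N}{2z^3}. \qedhere
\]
\end{proof}

\begin{remark}
The single neuron $\cN=w\tanh(\ell_\psi+\rho\theta)$ has the same tangent equation at $\theta=0$, $\bm y_0=0$. Bounded outputs and bounded trajectories therefore do not improve the estimate.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:gtf}]
Blending multiplies the contribution of $r_j$ to $\partial\bm y_N/\partial\theta$ by $(1-\alpha)^{N-1-j}$. By \eqref{eq:impulse}, the sum is uniformly bounded if $(1-\alpha)z_*<1$. For the affine example, translation invariance gives $\xi'(T)=\Dt\,\bar w\sum_{n<N}(1-\alpha)^nc_n$. By \eqref{eq:renewal} and $|z'|<z_*$, the ratio $c_n/z_*^n$ has a positive limit. The sum therefore diverges if $(1-\alpha)z_*\ge1$.
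\end{proof}

\subsection{Dissipative systems}

Assume the mesh condition of Theorem~\ref{thm:damped}, and let $m=1-\kappa\epsilon>0$. For a spline $\xi$, put
\[
f_\xi=\xi''+\kappa\Pi\xi+\gamma\Pi\xi'=mw+\gamma Y+\kappa X .
\]
When the state at the left end of a cell is fixed, the coefficient of $w$ in $f_\xi$ is $m+\gamma h/2+\kappa h^2/4>0$. So any initial state and any $f_\xi\in\cQ$ determine a unique $\xi$. Let $\nu_*$ attain the maximum in \eqref{eq:q}.

\begin{lemma}[Two discrete energies]\label{lem:energy}
There are $A\in[0,\kappa^2]$ and $B\in[0,\gamma^2]$ with $A+B\nu_*=P(\nu_*)$, and rotation-invariant quadratic forms $E^0,E^1$ in the state, with the following properties. Setting $Z(\xi)^2=A\|\Pi\xi\|^2+B\|\xi'\|^2$, every $\xi\in\cS$ satisfies
\begin{align}
\sn(\xi)&\le qZ(\xi),\label{eq:nZ}\\
E^0(\Dt)&\le(1+c_0\Dt)^{-1}E^0(0)+\Dt\|f_\xi\|^2,\label{eq:E0}\\
E^1(\Dt)&\le E^1(0)+\Dt\big(\|f_\xi\|^2-Z(\xi)^2\big).\label{eq:E1}
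\end{align}
Both forms are comparable to $|\xi|^2+|\xi'|^2$, and $E^1\le4E^0$. The comparison constants and $c_0>0$ depend only on $\kappa,\gamma,h_0$.
\end{lemma}

\begin{proof}
\emph{A separating line.} On $[0,1/\epsilon]$ the function $P$ is positive because $\kappa\epsilon<1$, and convex because $\gamma^2\epsilon<1$. The function $F(\nu)=(a+b\sqrt\nu)^2/q^2$ is concave, satisfies $F\le P$ there, and touches $P$ at $\nu_*$. If $\nu_*=0$, then $a>0$, and $F\le P$ forces $b=0$. In every case $F$ therefore has a tangent $A+B\nu$ at $\nu_*$, with $A,B\ge0$. Concavity gives $F(\nu)\le A+B\nu$ for all $\nu\ge0$, and \eqref{eq:nZ} follows by homogeneity.

The convex function $P-A-B\nu$ has the same value and derivative at $\nu_*$ as $P-F$, which is minimized over $[0,1/\epsilon]$ at $\nu_*$. Hence
\begin{equation}\label{eq:line}
A+B\nu\le P(\nu)\qquad(0\le\nu\le1/\epsilon).
\end{equation}

\emph{The first energy.} Let $E_\sigma=\gamma\kappa|\xi|^2+2\sigma\,\xi\cdot\xi'+\gamma m|\xi'|^2$, and let $[E_\sigma]$ be its increment over a cell. By \eqref{eq:cell},
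\begin{equation}\label{eq:identity}
|f_\xi|^2-\frac{[E_\sigma]}h=\kappa^2|X|^2+2(\kappa m-\sigma)X\cdot w+m^2|w|^2+(\gamma^2-2\sigma)|Y|^2 .
\end{equation}
Take $E^0=E_{\sigma_0}$ with $\sigma_0=\min(\kappa m,\gamma^2/4)$. Since $\sigma_0^2\le\gamma^2\kappa m/4$, this form lies between $\frac12$ and $\frac32$ times $D=\gamma\kappa|\xi|^2+\gamma m|\xi'|^2$. The right-hand side of \eqref{eq:identity} is positive definite in $(X,Y,w)$, uniformly for $h\le h_0$. It is therefore at least $c_0E^0_+$, where $E^0_\pm$ are the values at the ends of the cell. Thus $(1+c_0h)E^0_+\le E^0_-+h|f_\xi|^2$. Iterating over $M$ cells and using $(1+c_0h)^M\ge1+c_0\Dt$ gives \eqref{eq:E0}.

\emph{The second energy.} The endpoint cases of \eqref{eq:line} allow us to define
\[
p_0=\sqrt{\kappa^2-A},\qquad p_2=\sqrt{m^2-A\epsilon^2-B\epsilon}.
\]
Put $\sigma_1=\kappa m+A\epsilon-p_0p_2\ge0$ and $p_1=\gamma^2-B-2\sigma_1$. For $s>0$ and $\nu=s/(1+\epsilon s)$ we have $(1+\epsilon s)^2P(\nu)=(\kappa-ms)^2+\gamma^2s$, and so
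\[
0\le(1+\epsilon s)^2\big(P(\nu)-A-B\nu\big)=(p_0-p_2s)^2+p_1s .
\]
Since $\inf_{s>0}(p_0-p_2s)^2/s=0$, it follows that $p_1\ge0$. In particular $B\le\gamma^2$. With $E^1=E_{\sigma_1}$, equations \eqref{eq:cell} and \eqref{eq:identity} give
\[
|f_\xi|^2-\frac{[E^1]}h-A|\Pi\xi|^2-B\,\Pi|\xi'|^2=|p_0X+p_2w|^2+p_1|Y|^2\ge0 .
\]
Summing over cells proves \eqref{eq:E1}.

It remains to compare $E^1$ with $D$. From $p_1\ge0$, $A\le\kappa^2$ and $A\epsilon^2\le m^2$ we get, respectively, $\sigma_1\le\gamma^2/2$, $\sigma_1\le\kappa$ and $\epsilon\sigma_1\le m$. Since $m+\kappa\epsilon=1$,
\[
\frac{\sigma_1^2}{\gamma^2\kappa m}=\frac{\sigma_1}{\gamma^2}\Big(\frac{\sigma_1}\kappa+\frac{\epsilon\sigma_1}m\Big)\le1 .
\]
Equality would force $\kappa\epsilon=m=\frac12$ and $\gamma^2=2\kappa$, hence $\gamma^2\epsilon=1$, which is excluded. The pairs $(\epsilon,\sigma_1)$ with $0\le\epsilon\le h_0^2/12$ and $\sigma_1\ge0$ that satisfy the three inequalities form a compact set. So the ratio is uniformly below one, and $c_1D\le E^1\le2D\le4E^0$ with $c_1=c_1(\kappa,\gamma,h_0)>0$.
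\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
\emph{Part 1.} For zero initial state, \eqref{eq:nZ} and \eqref{eq:E1} give $\sn(\xi)\le q\|f_\xi\|$. The equation $f_x=\cG(\Pi x,x';\theta)$ is therefore a fixed point problem for a $q$-contraction in the unknown $f_x$.

The tangent satisfies $\|f_\xi\|_i\le qZ_i+\rho$, so by convexity $\|f_\xi\|_i^2\le qZ_i^2+\rho^2/(1-q)$. Let $H=qE^1+(1-q)E^0$, which is at most $4E^0$. Adding $q$ times \eqref{eq:E1} to $1-q$ times \eqref{eq:E0} yields
\begin{equation}\label{eq:H}
H(t_{i+1})\le\Big(1-\frac{(1-q)c_0\Dt}{4(1+c_0\Dt)}\Big)H(t_i)+\frac{\rho^2\Dt}{1-q}.
\end{equation}
Since $H(0)=0$, we get $H(t_N)\le4(1+c_0\Dt)\rho^2/(c_0(1-q)^2)$ for all $N$.

\emph{The extremal wave.} For the other two parts, identify $\R^2$ with $\mathbb C$ and define $\ell_\psi$ with the Hermitian product, so that it is complex linear. Choose $\phi$ with $\nu(\phi)=\nu_*$, and let $\psi$ be $\psi_\phi$ rescaled so that $\|f_\psi\|=1$. By Lemma~\ref{lem:wave},
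\[
P(\nu_*)\|\Pi\psi\|^2=1,\qquad\ell_\psi(\psi)=q,\qquad Z(\psi)=1,\qquad\psi(t+\Dt)=\mu\psi(t),
\]
where $\mu=e^{\im M\phi}$. Below, $f_\psi$ and $\ell_\psi$ refer to the restriction of $\psi$ to $\Omega_0$. Call $\xi\in\cS$ \emph{$\mu$-periodic} if its final state is $\mu$ times its initial state. By \eqref{eq:E0},
\begin{equation}\label{eq:nofloquet}
\text{a $\mu$-periodic spline with $f_\xi=0$ vanishes.}
\end{equation}

Let $\hat\psi$ have zero initial state and $f_{\hat\psi}=f_\psi$. Its final state is nonzero, since otherwise $\psi-\hat\psi$ would contradict \eqref{eq:nofloquet}. Then \eqref{eq:E1} gives $Z(\hat\psi)<1$, so $|\ell_\psi(\hat\psi)|<q$. For $\cG=sf_\psi\ell_\psi$, the scheme on one domain is a linear equation for the scalar $k$ in $f_x=kf_\psi$, with coefficient $1-s\ell_\psi(\hat\psi)$. It is thus uniquely solvable for all complex $s$ with $|s|\le1/q$.

\emph{Part 3.} Let $\cG=q^{-1}e^{\im\rho\theta}f_\psi\ell_\psi$. At $\theta=0$ the wave $\psi$ is a bounded rollout, and $\cG$ is admissible because $q\ge1$. The splines $\xi_j=\mu^{-j}\xi(t_j+\cdot)$ formed from the tangent satisfy
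\[
f_{\xi_j}=\big(q^{-1}\ell_\psi(\xi_j)+\im\rho\big)f_\psi ,
\]
and the final state of $\xi_j$ is $\mu$ times the initial state of $\xi_{j+1}$.

Suppose that the gradients are bounded. By unique solvability the $\xi_j$ are bounded, so their Ces\`aro means have a limit point $\xi_\infty$. It is $\mu$-periodic, and $f_{\xi_\infty}=kf_\psi$ with $k=q^{-1}\ell_\psi(\xi_\infty)+\im\rho$. By \eqref{eq:nofloquet}, $\xi_\infty=k\psi$. This gives $k=k+\im\rho$, a contradiction.

\emph{Part 2.} The $2\times2$ complex matrix that advances the state over one domain under $sf_\psi\ell_\psi$ is rational in $s$, and has the eigenvalue $\mu$ at $s=1/q$. It is therefore nilpotent for only finitely many $s$. Take any other $s\in(0,1)$. By \eqref{eq:H} with $\rho=0$, the eigenvalues have modulus below one. The rollout from an eigenvector with nonzero eigenvalue thus has pairwise distinct values $(u_j,J_j)$.

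Given $N$, choose a smooth compactly supported $r:\cQ\times\cV\to\cQ$ with $r(u_j,J_j)=\rho\mu^jf_\psi$ for $j<N$. Then $\cG=sf_\psi\ell_\psi+\theta r$ is admissible at $\theta=0$. Its tangent equation has the particular solution $\rho\psi/(1-sq)$. By \eqref{eq:H}, the difference between this solution and the one starting from zero tends to zero as $N\to\infty$. Letting $N\to\infty$ and then $s\uparrow1$ shows that the supremum is at least $\rho|\bm y_\psi|/(1-q)$, where $\bm y_\psi$ is the initial state of $\psi$.

Finally, $|\psi'|\le|\psi'(0)|$ and $|\psi|\le|\psi(0)|+h|\psi'(0)|$ everywhere. Hence
\[
1=Z(\psi)^2\le\big(\kappa^2(1+h_0^2)+\gamma^2\big)|\bm y_\psi|^2 ,
\]
which bounds $|\bm y_\psi|$ from below.
\end{proof}

\begin{remark}
For $b=0$, the condition $q<1$ means $P(\nu)>a^2$ on $[0,1/\epsilon]$. The endpoints give $L_->0$ and $\epsilon L_+<1$. With $\nu=s/(1+\epsilon s)$, the remaining condition is
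\[
\big((1-\epsilon L_-)s-L_-\big)\big((1-\epsilon L_+)s-L_+\big)+\gamma^2s>0\qquad(s>0).
\]
Dividing by $s$ and minimizing gives \eqref{eq:friction}.
\end{remark}

\subsection{Robin mortars}

\begin{proof}[Proof of Theorem~\ref{thm:robin}]
By Lemma~\ref{lem:spline}, the unknown is a continuous function $x$ on $[0,T]$ that is a spline on each domain. Let $\xi$ be such a function satisfying \eqref{eq:robin} with zero observations, and let $e_i$ be the energy $e(\xi)$ of Lemma~\ref{lem:poincare} on $\Omega_i$. Put $F_0=F_N=0$ and
\[
F_i=\frac1{2\Dt}\,\xi(t_i)\cdot\big(\xi'(t_i^-)+\xi'(t_i^+)\big)\qquad(0<i<N).
\]
The one-sided slopes $\xi'(t_i^\pm)$ differ from their average by $\pm\frac\tau2\xi(t_i)$. Integration by parts therefore gives
\begin{equation}\label{eq:local}
e_i=-\langle\xi'',\Pi\xi\rangle_i+F_{i+1}-F_i .
\end{equation}

\emph{Part 1: solvability.} Write $\|\cdot\|_*^2=\sum_i\|\cdot\|_i^2$. Summing \eqref{eq:local} and using Lemma~\ref{lem:poincare} gives $(\sum e_i)^{1/2}\le\|\xi''\|_*/\beta_\tau$. Hence
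\[
\|\xi'\|_*\le\beta_\tau^{-1}\|\xi''\|_*,\qquad\|\Pi\xi\|_*\le\beta_\tau^{-2}\|\xi''\|_* .
\]
In particular, the square linear system that determines $x$ from $w=x''$ and \eqref{eq:robin} is nonsingular. The map $w\mapsto\cN(\Pi x,x';\theta)$, applied on all domains, is a $q_\tau$-contraction in $\|\cdot\|_*$. This proves existence and uniqueness. A rollout with $\lambda_i=o_i$ satisfies \eqref{eq:robin}, so the coupling is consistent.

\emph{Part 1: the estimate.} Let $\xi$ now be the tangent, and put $\delta=1-q_\tau$ and $\hat e_i=e_i+\rho^2/\beta_\tau^2$. By \eqref{eq:tangent} and Lemma~\ref{lem:poincare},
\[
\|\xi''\|_i\le q_\tau\beta_\tau e_i^{1/2}+\rho .
\]
Inserting this into \eqref{eq:local} gives $\delta e_i\le\rho e_i^{1/2}/\beta_\tau+F_{i+1}-F_i$. Young's inequality then yields
\begin{equation}\label{eq:coercive}
\frac\delta2\,\hat e_i\le\frac{\rho^2}{\delta\beta_\tau^2}+F_{i+1}-F_i .
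\end{equation}
On $\Omega_i$ we have $|\xi'|\le\|\xi'\|_i+\Dt\|\xi''\|_i$ and $|\xi|\le\|\Pi\xi\|_i+\Dt\|\xi'\|_i$. Since $\beta_\tau\Dt\le\sqrt3\,\pi$, there is an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:trace}
\max_{\Omega_i}\big(\beta_\tau^2|\xi|^2+|\xi'|^2\big)\le C_1\hat e_i,\qquad|F_i|\le\frac{C_1}{\beta_\tau\Dt}\,(\hat e_{i-1}+\hat e_i).
\end{equation}

Fix $j$, and let $\omega_i=\exp(-\sigma|i-j|)$ with $\sigma=\delta\beta_\tau\Dt/(16C_1)\le1$. Then $|\omega_{i-1}-\omega_i|\le2\sigma\min(\omega_{i-1},\omega_i)$ and $\sum_i\omega_i\le3/\sigma$. Summation by parts and \eqref{eq:trace} give
\[
\sum_i\omega_i(F_{i+1}-F_i)=\sum_{0<i<N}(\omega_{i-1}-\omega_i)F_i\le\frac\delta4\sum_i\omega_i\hat e_i .
\]
Multiplying \eqref{eq:coercive} by $\omega_i$ and summing, we obtain
\[
\hat e_j\le\sum_i\omega_i\hat e_i\le\frac{12\rho^2}{\delta^2\beta_\tau^2\sigma}=\frac{192\,C_1\rho^2}{\delta^3\beta_\tau^3\Dt}.
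\]
The first inequality in \eqref{eq:trace} completes the estimate.

\emph{Part 2.} Since $\beta_\tau^2\le\Lambda^2=a$, the scalar map $\cN=-\beta_\tau^2u+\rho\theta$ is admissible. By \eqref{eq:local}, a solution of the homogeneous problem attains equality in Lemma~\ref{lem:poincare} on every domain, so it is a multiple of $\psi^\tau$ on each. It is continuous and zero at $t=0$, and $\psi^\tau(0)=\psi^\tau(\Dt)>0$. It therefore vanishes, and the problem is uniquely solvable.

Extend $\psi=\psi^\tau$ periodically. Its slope jumps by $\tau\psi(t_i)$ at each mortar, so $\psi\xi'-\xi\psi'$ is continuous for the tangent $\xi$. Since $\Pi$ is self-adjoint,
\[
\psi(0)\big(\xi'(T)-\xi'(0)\big)=\sum_i\int_{\Omega_i}(\psi\xi''-\xi\psi'')=N\rho\int_0^{\Dt}\psi .
\]
The last integral is positive because $\Pi\psi>0$. Reflection about $T/2$ and uniqueness give $\xi'(0)=-\xi'(T)$, so $\xi'(T)$ is a positive multiple of $N$.

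\emph{Part 3.} We work with scalar splines. Let $\psi$ be the multiple of $\operatorname{Im}\psi_{\pi/M}$ with $\psi'(0)=1$. It vanishes at $0$ and $\Dt$, and satisfies $\psi'(\Dt)=-1$ and $\psi''=-\beta^2\Pi\psi$. Integration by parts gives $\|\psi'\|=\beta\|\Pi\psi\|$. Since $\Lambda>\beta$,
\[
\sn(\psi)=\Big(\frac a{\beta^2}+\frac b\beta\Big)\|\psi''\|>\|\psi''\| .
\]
Because $M\ge2$, there is an element of $\cV$ with zero mean and endpoint values $0$ and $1$. Its primitive $\eta$ satisfies $\eta(0)=\eta(\Dt)=\eta'(0)=0$ and $\eta'(\Dt)=1$. Fix $\varepsilon>0$ so small that $\zeta=\psi-\varepsilon\eta$ still has $\sn(\zeta)>\|\zeta''\|$.

Let $\iota(t)=t$, and let $\ell$ be $\ell_\zeta+\varepsilon'\ell_\iota$ rescaled so that $\ell(\zeta)=1$. Since $\ell_\iota(\iota)>0$, we have $\ell(\iota)\ne0$ for all sufficiently small $\varepsilon'>0$. The partial derivatives of $\zeta''\ell$ are at most $a$ and $b$ times
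\[
\frac{(1+\varepsilon')\|\zeta''\|}{(1-\varepsilon')\,\sn(\zeta)},
\]
which is below one for small $\varepsilon'$. For small $c'>0$, the map
\[
\cN=\zeta''\,\ell(u,J)+c'\theta\,\big(\eta''-\ell(\eta)\zeta''\big)
\]
is therefore admissible.

Its rollout is unique. Indeed, a homogeneous solution with zero initial state has the form $s(\zeta-\iota)$ with $s=s(1-\ell(\iota))$, so $s=0$. From position $0$ and velocity $v$, the solution on one domain is $v\zeta+c'\theta\eta$. It ends at position $0$ with velocity $-(1+\varepsilon)v+c'\theta$. Starting from $\bm y_0=0$, every mortar therefore vanishes for every $\theta$, while
\[
J(T)=c'\theta\,\frac{1-(-1-\varepsilon)^N}{2+\varepsilon}.
\]
Given the observations $o_i=0$, a consistent coupling must return this rollout for every $\theta$. Differentiating proves the claim with $c=c'/(2+\varepsilon)$.
\end{proof}

\end{document}
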